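# Self-Tuning of Noise-Free Regulation-Triggered Adaptive Control by Generic Weighting of the Batch Least-Squares Identifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regulation-triggered adaptive control with the Batch Least-Squares Identifier (BaLSI) makes a linearly parameterized plant follow the nominal closed loop of the *final estimate*. We ask when it follows the nominal closed loop of the *true* parameter. For noise-free state measurements, the answer depends on the norm in which the identifier projects. With the Euclidean norm, the scheme can settle on a suboptimal controller from almost every initial condition, even in a scalar linear-quadratic problem. With a constant weight matrix (and a barrier, if the parameters are constrained), the scheme is equivalent to posterior sampling: a measurable property of the estimates holds for almost every weight if and only if it holds with probability one when each falsified estimate is replaced by a random consistent one. This reduces generic self-tuning to a condition on lines in the parameter space. The condition holds if the nominal feedback is optimal on a convex parameter set and the value function is analytic in the parameters. If the plant and the feedback are also analytic, then, for almost every weight and initial estimate, the control is exactly optimal for the true plant after at most as many events as there are parameters. No probing signal, excitation assumption or identifiability assumption is used.

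## 1. Introduction

A certainty-equivalence controller generates the data by which its own model is tested. A wrong model may therefore produce an input that never contradicts it. This obstruction was exhibited for Markov chains in [2] and has been studied for linear systems in [12,16,18]. It is harmless for minimum-variance control, but in Linear-Quadratic (LQ) control it can lead to a strictly suboptimal controller.

The usual remedies add something to certainty equivalence: a bias towards models of low optimal cost [4,11], on-line randomization of the estimates [5,17], or a designed experiment [19]. In particular, it was shown in [5] that the unfalsifiable models of a discrete-time LQ problem form a set of measure zero, and the estimates were randomized in order to avoid this set. The recent works [13,20] dispense with continued exploration in LQ problems that satisfy a controller identifiability condition. For nonlinear plants, approximate optimality has been obtained under rank conditions on recorded data [8].

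A regulation-triggered scheme that uses none of these devices was introduced by Karafyllis and Krstic [9] and extended to non-observable parameters by Karafyllis, Kontorinaki and Krstic [10]. It applies to systems of the form

$$\dot x=f(x,u)+g(x,u)\theta,\qquad x\in\Re^n,\ u\in\Re^m,\ \theta\in\Re^l \tag{1.1}$$

with a nominal feedback $u=k(\theta,x)$. At each event, the BaLSI of [10] projects the estimate on the set of parameters that are consistent with the data. The estimate changes at most $l$ times, and the state then follows the nominal closed loop of the final estimate $\theta_s$. It is remarked in [10] that in many cases $\theta_s=\theta$ outside a set of initial conditions of measure zero, but no general criterion is given.

The present work asks when this scheme is *self-tuning*, that is, when $u(t)=k(\theta,x(t))$ after the last change of the estimate. It is not enough that the unfalsifiable models form a null set. In Example 5.1 they form a circle, and the BaLSI maps the whole plane of initial estimates into that circle. The reason is that the set on which an estimate is projected is determined by the estimate itself.

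We show that this effect disappears when the Euclidean norm is replaced by the norm of a generic constant matrix $\Gamma$. For noise-free data, with any parameter constraints enforced by a barrier, we prove the following.

- (i) One weight, fixed off-line, does the work of a fresh random draw at every switch. The weighted BaLSI and posterior sampling have the same null sets. In the unconstrained case with an inverse Wishart weight, we find the exact law of the estimates (Theorem 4.1).
- (ii) Generic self-tuning holds for a plant and all its affine sub-models if and only if it holds for the sub-models with one parameter (Theorem 4.2).
- (iii) For analytic plants and feedback laws, the estimate settles within $l$ events. On a convex parameter set, it generically equals $\theta$, unless an entire line of models is unfalsifiable (Theorem 4.3).
- (iv) Optimal feedback laws on a convex parameter set are generically self-tuning when the value function is analytic in the parameters (Theorem 4.4). For analytic control-affine problems with a non-degenerate cost that is quadratic in the input, $C^2$ regularity in the state and a continuous gradient suffice (Corollary 4.5).
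- (v) Under LQ feedback, every controllable pair $(A,B)$ is generically identified within $m+1$ events from any non-zero state. With the Euclidean norm and unit input weight, this fails whenever $m>n$ (Theorem 4.6).

Two of the ideas used below are classical. The fact that an unfalsified model overestimates the optimal cost underlies the cost-biased method [4,11]. The fact that analyticity favors complete learning from noise-free observations appears in [1], for an agent who experiments deliberately. The main new step is (i), which lets us use both facts for a scheme that does not experiment. Unlike [4,5,13,20], we do not treat noise.

Section 2 states the assumptions and Section 3 describes the scheme. The results are stated in Section 4, and Section 5 shows that their restrictions cannot be dropped. The proofs occupy Section 6, and Section 7 concludes.

**Notation.**
* $|x|$ is the Euclidean norm and $x'$ is the transpose. $\nabla V$ is the gradient with respect to $x$, written as a row. "Analytic" means real analytic.
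* For a subspace $N\subseteq\Re^l$, $\mathcal P(N)$ is the cone of positive definite quadratic forms on $N$. We identify $\mathcal P:=\mathcal P(\Re^l)$ with the symmetric positive definite matrices and write $|\xi|_\Gamma^2=\xi'\Gamma\xi$.
* "Null" and "almost every" refer to the Lebesgue measure of the relevant affine space. A space of dimension zero carries a unit mass.

## 2. Problem Formulation and Assumptions

Let $f,g$ be locally Lipschitz with $f(0,0)=0$, $g(0,0)=0$, and let $\Theta\subseteq\Re^l$ be an open set that contains $\theta$. Let $k:\Theta\times\Re^n\to\Re^m$ be locally Lipschitz with $k(\vartheta,0)=0$, and let $V:\Theta\times\Re^n\to\Re_+$ be continuous. The following assumption is in force throughout.

**(A1)** *For each $\vartheta\in\Theta$, the function $V(\vartheta,\cdot)$ is $C^1$, positive definite and radially unbounded. Its derivative along*

$$\dot y=f(y,v)+g(y,v)\vartheta,\qquad v=k(\vartheta,y) \tag{2.1}$$

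*is negative for $y\neq0$.*

The solution $(y,v)$ of (2.1) with $y(0)=z$ is called the *nominal pair* of $\vartheta$ from $z$. It exists for all $t\ge0$ and tends to zero. Two further assumptions are used only where stated.

**(A2)** *The mappings $f,g,k$ are analytic.*

**(A3)** *There is a continuous function $L:\Re^n\times\Re^m\to\Re_+$ such that, for all $\vartheta\in\Theta$, $x\in\Re^n$, $u\in\Re^m$,*

$$L(x,u)+\nabla V(\vartheta,x)\big(f(x,u)+g(x,u)\vartheta\big)\ge0, \tag{2.2}$$

*with equality if and only if $u=k(\vartheta,x)$.*

Assumption (A3) is the Hamilton-Jacobi-Bellman equation for the cost $\int_0^\infty L(x,u)\,dt$.

Borrowing a term from [6], we call $\vartheta\in\Theta$ *self-confirming at $z$* if its nominal pair from $z$ satisfies

$$g(y(t),v(t))(\theta-\vartheta)=0\quad\text{for all }t\ge0. \tag{2.3}$$

If, in addition, $v(t)\ne k(\theta,y(t))$ for some $t\ge0$, we call $\vartheta$ a *trap at $z$*. Thus a trap predicts the motion of the plant perfectly but applies the wrong control. The true parameter is never a trap.

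## 3. The Weighted Batch Least-Squares Identifier

The controller and the trigger are those of [10]. Fix $T>0$ and a continuous positive definite function $a:\Re^n\to\Re_+$. Set $\tau_0=0$ and

$$\hat\theta(t)=\hat\theta(\tau_i),\qquad u(t)=k(\hat\theta(\tau_i),x(t)),\qquad t\in[\tau_i,\tau_{i+1}), \tag{3.1}$$

$$\tau_{i+1}=\min(\tau_i+T,r_i),\qquad r_i=\inf\big\{t>\tau_i:\ V(\hat\theta(\tau_i),x(t))=V(\hat\theta(\tau_i),x(\tau_i))+a(x(\tau_i))\big\}, \tag{3.2}$$

with $r_i=+\infty$ if the set is empty or if $x(\tau_i)=0$.

Let $\Omega\supseteq\Theta$ be an open convex set. Let $b\in C^2(\Omega;\Re_+)$ be a convex function that tends to $+\infty$ at every boundary point of $\Omega$. The unconstrained case is $\Omega=\Re^l$, $b\equiv0$. A constraint $\vartheta_1>\kappa$ can be handled by $b(\vartheta)=\varepsilon/(\vartheta_1-\kappa)$ with $\varepsilon>0$. Define

$$q(t,s)=\int_s^tg(x,u)\,dr,\qquad p(t,s)=x(t)-x(s)-\int_s^tf(x,u)\,dr,$$

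$$S(\tau)=\Big\{\vartheta\in\Omega:\ \int_0^\tau\!\!\int_0^\tau q'(t,s)\big(q(t,s)\vartheta-p(t,s)\big)\,ds\,dt=0\Big\}.$$

Since $p=q\theta$, multiplication by $(\vartheta-\theta)'$ shows that the last equation is equivalent to $q(t,s)(\vartheta-\theta)\equiv0$. Hence, as in [10],

$$S(\tau)=\big\{\vartheta\in\Omega:\ g(x(t),u(t))(\theta-\vartheta)=0\text{ for all }t\in[0,\tau)\big\}. \tag{3.3}$$

Given a weight $\Gamma\in\mathcal P$, the update law is

$$\hat\theta(\tau_{i+1})=\begin{cases}\hat\theta(\tau_i),&\text{if }\hat\theta(\tau_i)\in S(\tau_{i+1}),\\[2pt] \arg\min\big\{|\vartheta-\hat\theta(\tau_i)|_\Gamma^2+b(\vartheta):\ \vartheta\in S(\tau_{i+1})\big\},&\text{otherwise.}\end{cases} \tag{3.4}$$

The minimizer exists and is unique, because the objective is strongly convex and blows up at the boundary of $\Omega$. An event at which the second line applies is called a *switch*.

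The solution with $x(0)=x_0$, $\hat\theta(0)=\hat\theta_0\in\Omega$ is called a *run*. A run is *aborted* if an estimate falls in $\Omega\setminus\Theta$, and we count the points of $\Omega\setminus\Theta$ as traps at every state. This cannot happen when $\Theta=\Omega$. We allow $\Theta\neq\Omega$ because the set of stabilizable linear systems is not convex.

Every run has at most $l$ switches, and a run that is not aborted exists for all $t\ge0$ and satisfies $x(t)\to0$ (see Claim 1 and (6.2) below). The *list* of a run is the finite sequence $\vartheta_0=\hat\theta_0,\vartheta_1,\dots$ of its successive estimates. We write $\theta_s$ for its last entry and $\tau$ for the time of the last switch ($\tau=0$ if there is none). A run is *tuned* if it is not aborted and

$$u(t)=k(\theta,x(t))\quad\text{for all }t\ge\tau. \tag{3.5}$$

**Remark 3.1:** For $\Theta=\Omega=\Re^l$ and $b\equiv0$, the law (3.4) is exactly the BaLSI of [10], applied to the parameter vector $\Gamma^{1/2}\theta$. Our results then describe the scheme of [10] itself, in almost every linear coordinate system of the parameter space.

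For comparison we also use the *sampling scheme*. It differs from (3.4) only at the switches, where the new estimate is drawn from $S(\tau_{i+1})$ with density proportional to $\exp(-|\vartheta|^2/2)$. This is posterior (Thompson) sampling [17] for exact data and a Gaussian prior restricted to $\Omega$, with a new draw only upon falsification.

## 4. Statements of Self-Tuning Results

The first result describes the effect of the weight. It needs no assumption beyond (A1).

**Theorem 4.1:** *Let $\theta\in\Theta$, $x_0\in\Re^n$, $\hat\theta_0\in\Omega$ be given.*

**(a)** *Every list that can be obtained by choosing an arbitrary point of $S(\tau_{i+1})$ at each switch is the list of (3.4) for some $\Gamma\in\mathcal P$.*

**(b)** *Let $E$ be a Borel set of lists. The set of $\Gamma\in\mathcal P$ for which the list of (3.4) belongs to $E$ is null if and only if the list of the sampling scheme belongs to $E$ with probability zero.*

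**(c)** *Let $\Omega=\Re^l$, $b\equiv0$ and $\Gamma^{-1}=\sum_{i=1}^\nu w_iw_i'$, where $\nu\ge l$ and the $w_i$ are independent standard Gaussian vectors. Conditionally on $\vartheta_0,\dots,\vartheta_j$, the next estimate, if there is one, is distributed as*

$$\bar\vartheta+|\bar\vartheta-\vartheta_j|\,\zeta/\sqrt\chi. \tag{4.1}$$

*Here $S$ is the set (3.3) at that switch, $\bar\vartheta$ is the Euclidean projection of $\vartheta_j$ on $S$, $\zeta$ is a standard Gaussian vector in the subspace parallel to $S$, and $\chi$ is an independent chi-square variable with $\nu-l+\dim(S)+1$ degrees of freedom.*

By part (c), a weight drawn once has exactly the effect of the update of [10] followed, at every switch, by a fresh isotropic perturbation inside the consistent set. This holds even though the consistent sets depend on the weight through the feedback loop.

The second result reduces self-tuning to a one-dimensional question. If $\theta$ is known to lie in an affine subspace $\mathcal A$, the *sub-model* $\mathcal A$ is the same scheme with $\Omega$ replaced by $\Omega\cap\mathcal A$.

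**Theorem 4.2:** *For each $\theta\in\Theta$ the following are equivalent.*

**(P1)** *For every $z\in\Re^n$, the traps at $z$ meet every line through $\theta$ in a set of zero length.*

**(P2)** *For every affine subspace $\mathcal A\ni\theta$, including $\Re^l$, and every $x_0\in\Re^n$, the run of the sub-model $\mathcal A$ is tuned for almost every $(\hat\theta_0,\Gamma)\in(\Omega\cap\mathcal A)\times\mathcal P$.*

*Moreover, under (P1), the run is tuned for almost every $\Gamma$ whenever $\hat\theta_0$ is not itself a trap at $x_0$.*

The exceptional weights may depend on $\theta$, $x_0$, $\hat\theta_0$. However, if (P1) holds for all $\theta\in\Theta$, then by Tonelli's theorem almost every $\Gamma$ gives a tuned run for almost every $(\theta,x_0,\hat\theta_0)$.

The next result concerns the settling time, which is not bounded in [10], and exact identification. A line through $\theta$ with direction $\xi$ is called *blind at $z$* if $g(y,v)\xi\equiv0$ along the nominal pair from $z$ of every point of the line that lies in $\Theta$, including $\theta$.

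**Theorem 4.3:** *Suppose that (A2) holds. Then $\tau\le lT$ for every run. If also $\Theta=\Omega$, then for every $\theta\in\Theta$, $x_0\in\Re^n$ and almost every $(\hat\theta_0,\Gamma)$, either $\theta_s=\theta$ or the line through $\theta$ and $\theta_s$ is blind at $x(\tau)$. In particular, if $\Theta=\Omega$, $x_0\ne0$ and no line through $\theta$ is blind at a non-zero state, then for almost every $(\hat\theta_0,\Gamma)$ we have $\hat\theta(t)=\theta$ for all $t\ge lT$.*

For optimal feedback laws no identifiability condition is needed.

**Theorem 4.4:** *Suppose that $\Theta=\Omega$, that (A3) holds, and that $V(\cdot,z)$ is analytic for every $z\in\Re^n$. Then (P1) holds for every $\theta\in\Theta$. Hence, for every $\theta\in\Theta$, $x_0\in\Re^n$ and almost every $(\hat\theta_0,\Gamma)$, the run is tuned and*

$$\int_\tau^\infty L(x,u)\,dt=V(\theta,x(\tau)). \tag{4.2}$$

*If (A2) also holds, then $\tau\le lT$. In that case, for every $\theta$, $x_0$ and compact set $C\subset\Theta\times\mathcal P$ there are $M,T^*>0$ such that, for each $T\le T^*$ and almost every $(\hat\theta_0,\Gamma)\in C$,*

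$$\int_0^\infty L(x,u)\,dt\le V(\theta,x_0)+MT. \tag{4.3}$$

For the usual class of nonlinear regulator problems, analyticity of $V$ and $k$ need not be checked.

**Corollary 4.5:** *Let $\Theta=\Omega$, and let $f,g$ be analytic and affine in $u$. Suppose that (A3) holds with $L=c(x)+u'Ru$, where $R$ is positive definite and $c\ge0$ is analytic, vanishes at $0$ and has a positive definite Hessian there. If each $V(\vartheta,\cdot)$ is $C^2$ and $\nabla V$ is continuous on $\Theta\times\Re^n$, then $V$ and $k$ are analytic and all conclusions of Theorem 4.4 hold.*

The last result treats linear systems. It requires neither a known stabilizing gain nor a known convex set of stabilizable models.

**Theorem 4.6:** *Consider $\dot x=A(\theta)x+B(\theta)u$, where $A,B$ are affine in $\theta$, and let $L=x'Qx+u'Ru$ with $Q,R$ positive definite. Let $\Omega=\Re^l$, $b\equiv0$, and let $\Theta$ be the set of parameters with a stabilizable pair. Let $V=x'P(\vartheta)x$ and $k=K(\vartheta)x$ be the LQ value function and feedback. Suppose that the true pair is controllable.*

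**(a)** *For every $x_0$ and almost every $(\hat\theta_0,\Gamma)$, the run is tuned and $\tau\le lT$.*

**(b)** *Suppose that the parameters are all the entries of $(A,B)$. Then for every $x_0\neq0$ and almost every $(\hat\theta_0,\Gamma)$ we have $\hat\theta(t)=\theta$ for all $t\ge(m+1)T$.*

**(c)** *In the setting of (b), let $m>n$, $R=I$ and $\Gamma=I$. Then for almost every $\hat\theta_0$ and every $x_0$, the estimate never equals $\theta$.*

## 5. Illustrative Examples

**Example 5.1 (the weight must be generic):** Consider

$$\dot x=-x+\theta_1u_1+\theta_2u_2,\qquad L=x^2+|u|^2,\qquad \Theta=\Omega=\Re^2,\quad b\equiv0,\quad\theta\neq0. \tag{5.1}$$

Here $V=P(\vartheta)x^2$ and $k=-P(\vartheta)\vartheta x$, with $P(\vartheta)=1/(1+\sqrt{1+|\vartheta|^2})$. The nominal loop satisfies $\dot V\le-2V$, and assumptions (H1), (H2) of [10] hold. At any $z\ne0$ the self-confirming models form the circle

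$$\vartheta'(\theta-\vartheta)=0. \tag{5.2}$$

Every point of this circle other than $\theta$ is a trap, since $\vartheta\mapsto P(\vartheta)\vartheta$ is injective.

Let $x_0\ne0$, let $\hat\theta_0$ lie off the circle, and put $e=\hat\theta_0/|\hat\theta_0|$. The input is parallel to $e$, so $S(\tau_1)=\{\vartheta:e'\vartheta=e'\theta\}$ and $\vartheta_1=\hat\theta_0+s\Gamma^{-1}e$ for some $s\ne0$.

For $\Gamma=I$ we obtain $\vartheta_1=(e'\theta)e$, which lies on (5.2). The estimate never moves again, and the remaining cost is the optimal one multiplied by

$$\frac{1+\sqrt{1+|\theta|^2}}{1+\sqrt{1+(e'\theta)^2}}.$$

This factor does not depend on $T$, and it exceeds $1$ unless $\hat\theta_0$ is parallel to $\theta$.

If instead $e$ is not an eigenvector of $\Gamma$, then $\vartheta_1$ and $e$ are linearly independent and $S(\tau_2)=\{\theta\}$. So in this example the multiples of the identity are the only weights that fail on a set of initial conditions of positive measure. By a linear change of parameters, any prescribed weight fails in the same way for some plant.

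**Example 5.2 (the barrier cannot be replaced by a hard constraint):** In (5.1) take $\theta=(0,1)'$. Let $D$ be the closed convex set of points within distance $1/2$ of the half-line $\{0\}\times[1/2,\infty)$. It contains $\theta$ in its interior, and the lower half of (5.2) lies on its boundary. Suppose that the minimization in (3.4) is restricted to $D$, with $b\equiv0$, and that $\Gamma_{12}\ne0$.

Take $x_0\neq 0$ and $\hat\theta_0=\rho e$, where $e=(\mathrm{sgn}(\Gamma_{12})\cos\varphi,\ \sin\varphi)'$, $\varphi>0$ is small and $0<\rho<\sin\varphi$. The feasible set at the first event is a segment through $\theta$ with endpoint $\eta=(\sin\varphi)e$. The derivative of the objective at $\eta$ in the direction $\theta-\eta$ is $2(\sin\varphi-\rho)\,e'\Gamma(\theta-\eta)$. It is positive, because $e'\Gamma(\theta-\eta)\to|\Gamma_{12}|$ as $\varphi\to0$. Hence the new estimate is the trap $\eta$. Almost every weight thus fails on an open set of initial conditions.

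**Example 5.3 (optimality alone is not enough):** Let $\dot x=-x+\theta u$, $L=(|x|+|u|)^2$ and $\Theta=\Omega=\Re$. Then (A1), (A3) hold with

$$V=P(\vartheta)x^2,\qquad k=-\mathrm{sgn}(\vartheta)\max(|\vartheta|P(\vartheta)-1,0)\,x,$$

where $P(\vartheta)>0$ solves $2P+\max(|\vartheta|P-1,0)^2=1$. For $|\vartheta|\le2$ we have $P=1/2$ and $k=0$, while the gain is non-zero for $|\vartheta|>2$. If $|\theta|>2$, every $\hat\theta_0\in[-2,2]$ is a trap at every $x_0\ne0$, whatever the weight.

## 6. Proofs of Results

Fix $\theta\in\Theta$. We first reduce the closed loop to a recursion over the switches. Claim 1 and the dimension count that follows it adapt the argument of [10].

**Claim 1:** *Suppose that at an event the state is $z$ and the updated estimate is $\vartheta\in\Theta$. If $\vartheta$ is self-confirming at $z$, there is no further switch and the loop follows the nominal pair of $\vartheta$ from $z$. Otherwise, the next switch occurs after a finite time $d>0$. This time and the solution up to it depend on $(\theta,z,\vartheta)$, but not on $\Gamma$ or on the earlier data. Under (A2), $d\le T$.*

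**Proof of Claim 1:** Measure time from the event. Let $(y,v)$ be the nominal pair and set

$$t^*=\inf\{t\ge0:\ g(y(t),v(t))(\theta-\vartheta)\ne0\}.$$

Up to time $t^*$, the function $y$ solves the actual closed-loop equation, so $x=y$ by uniqueness. By (A1) the events up to $t^*$ occur at the multiples of $T$, and by (3.3) they are not switches. This settles the case $t^*=+\infty$.

Let $t^*<+\infty$, so that $z\neq0$. After the last multiple of $T$ that does not exceed $t^*$, the trigger keeps the solution in a compact sublevel set of $V(\vartheta,\cdot)$ until the next event. That event occurs at a time $d\in(t^*,t^*+T]$. It is a switch, since otherwise $x$ would solve (2.1) and satisfy (2.3) on $[0,d)$, giving $t^*\ge d$.

Under (A2), the function $g(y(t),v(t))(\theta-\vartheta)$ is analytic in $t$. Hence $t^*<+\infty$ implies $t^*=0$. ◁

For a model $\vartheta$ that is not self-confirming at $z$, put $X(z,\vartheta)=x(d)$ and $W(z,\vartheta)=\int_0^dg'(x,u)g(x,u)\,dt$. Let $z_j$ be the state at the $j$-th switch. Start from $z_0=x_0$ and $N_0=\Re^l$, or $N_0=\mathcal A-\theta$ for a sub-model. By (3.3) and (3.4),

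$$\begin{gathered}z_{j+1}=X(z_j,\vartheta_j),\qquad N_{j+1}=N_j\cap\ker W(z_j,\vartheta_j),\\ \vartheta_{j+1}=\arg\min\big\{|\eta-\vartheta_j|^2_\Gamma+b(\eta):\ \eta\in\Omega\cap(\theta+N_{j+1})\big\}.\end{gathered} \tag{6.1}$$

The recursion stops when $\vartheta_j\notin\Theta$ or when $\vartheta_j$ is self-confirming at $z_j$. At every step,

$$\vartheta_j-\theta\in N_j\setminus N_{j+1}, \tag{6.2}$$

so there are at most $l$ switches. The run is tuned if and only if $\theta_s$ is not a trap at $x(\tau)$. Also, $x_0\ne0$ implies $z_j\ne0$, by uniqueness of solutions.

All the mappings involved are Borel, jointly in their arguments and $\theta$. Indeed, $t^*$ is upper semicontinuous, and the time from a non-zero state to the next event is lower semicontinuous. Hence $d$, $X$, $W$ are Borel. The orthogonal projector on the kernel of a positive semi-definite matrix $W$ is $\lim_{i\to\infty}(I+iW)^{-1}$, so the projectors on the $N_j$ are Borel. The minimizer in (6.1) depends continuously on $\theta$, $\vartheta_j$, $\Gamma$ and the projector on $N_{j+1}$, by the implicit function theorem. Finally, (2.3) and the identity $v\equiv k(\theta,y)$ are closed conditions, so the traps form a Borel set.

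The next claim is the key step. It says that the new estimate, and the part of the weight that remains relevant, can be varied independently.

**Claim 2:** *Let $N^+\subset N$ be subspaces, let $\vartheta-\theta\in N\setminus N^+$, and put $S^+=\Omega\cap(\theta+N^+)$. For $\gamma\in\mathcal P(N)$, let $\vartheta^+(\gamma)$ minimize $\gamma(\eta-\vartheta)+b(\eta)$ over $\eta\in S^+$. Then the mapping*

$$\Phi:\mathcal P(N)\to S^+\times\mathcal P(N^+),\qquad\Phi(\gamma)=\big(\vartheta^+(\gamma),\gamma|_{N^+}\big)$$

*is onto, and a Borel set $Z$ is null if and only if $\Phi^{-1}(Z)$ is null.*

**Proof of Claim 2:** Let $r=\dim(N^+)$. The case $r=0$ is trivial. Otherwise, let the columns of $U\in\Re^{l\times r}$ be a basis of $N^+$. Extend it to a basis of $N$ whose $(r+1)$-th vector is $\vartheta-\theta$. In this basis, let $H$ be the leading $r\times r$ block of the matrix of $\gamma$, and let $h\in\Re^r$ consist of the first $r$ entries of the next column. Thus $H$ represents $\gamma|_{N^+}$.

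The mapping $\gamma\mapsto(h,H)$ is a coordinate projection. It maps $\mathcal P(N)$ onto $\Re^r\times\mathcal P(N^+)$, because any such $(h,H)$ is completed to a positive definite matrix by taking the remaining diagonal entries large. Its fibers are non-empty open sets. By Tonelli's theorem, a Borel set is null if and only if its preimage under this projection is null.

At $\eta=\theta+U\xi$, the objective equals $\xi'H\xi-2h'\xi+\bar b(\xi)$ plus a constant. Here $\bar b(\xi)=b(\theta+U\xi)$ is defined on the open convex set $O=\{\xi:\theta+U\xi\in\Omega\}$. The unique minimizer is characterized by

$$h=H\xi+\tfrac12\frac{\partial\bar b}{\partial\xi}(\xi)'. \tag{6.3}$$

Therefore (6.3) defines a $C^1$ bijection $(\xi,H)\mapsto(h,H)$ from $O\times\mathcal P(N^+)$ onto $\Re^r\times\mathcal P(N^+)$. Its Jacobian is $\det(H+\frac12\partial^2\bar b/\partial\xi^2)>0$, so it is a diffeomorphism. The claim follows, since $\Phi$ is the above projection followed by the inverse of this diffeomorphism. ◁

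**Proof of Theorem 4.1:** Call $\pi=(z,\vartheta,N)$ a *position* if $N$ is a subspace and $\vartheta\in\Omega\cap(\theta+N)$. When (6.1) is started at $\pi$, all the differences $\eta-\vartheta_j$ that occur lie in $N$. The resulting list therefore depends on $\Gamma$ only through its restriction $\gamma\in\mathcal P(N)$. Denote this list by $\Lambda(\pi,\gamma)$, and let $\mathbb P_\pi$ be the law of the list of the sampling scheme started at $\pi$.

We prove (a) and (b) for all positions, by induction on $\dim(N)$. If the recursion stops at $\pi$, as it does when $N=\{0\}$, every scheme gives the list $(\vartheta)$ and there is nothing to prove.

Otherwise, the next state $z^+$ and the next subspace $N^+$ are determined by $\pi$ alone, and Claim 2 applies by (6.2). Write $\pi_\eta=(z^+,\eta,N^+)$ for $\eta\in S^+$. Then

$$\Lambda(\pi,\gamma)=\big(\vartheta,\Lambda(\pi_\eta,\gamma^+)\big),\quad\text{where }(\eta,\gamma^+)=\Phi(\gamma). \tag{6.4}$$

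Part (a) follows from (6.4), the induction hypothesis and the surjectivity of $\Phi$.

For (b), let $E^+$ be the set of lists that belong to $E$ after $\vartheta$ is placed in front. By (6.4), Claim 2 and Tonelli's theorem, the set $\{\gamma:\Lambda(\pi,\gamma)\in E\}$ is null if and only if $\{\gamma^+:\Lambda(\pi_\eta,\gamma^+)\in E^+\}$ is null for almost every $\eta\in S^+$. By the induction hypothesis, this means that $\mathbb P_{\pi_\eta}(E^+)=0$ for almost every $\eta\in S^+$. The sampling density is positive on $S^+$, so the last statement is equivalent to $\mathbb P_\pi(E)=0$.

For (c), write $\mathcal W_r(\mu)$ for the law of $\sum_{i=1}^\mu w_iw_i'$ in dimension $r$. We use the following facts [15, Theorems 3.2.10 and 3.2.12]. Let $\Sigma\sim\mathcal W_{r+s}(\mu)$, with $\mu\ge r+s$, have diagonal blocks of sizes $r$ and $s$. Then:

* $\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$ has law $\mathcal W_r(\mu-s)$ and is independent of $(\Sigma_{12},\Sigma_{22})$;
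* given $\Sigma_{22}$, the rows of $\Sigma_{12}$ are independent centered Gaussian vectors with covariance $\Sigma_{22}$;
* for fixed $\delta\ne0$, the variable $|\delta|^2/(\delta'\Sigma_{22}^{-1}\delta)$ is chi-square with $\mu-s+1$ degrees of freedom.

Let $\gamma$ be the matrix of $\Gamma|_{N_j}$ in an orthonormal basis. We show by induction that, given $\vartheta_0,\dots,\vartheta_j$, the matrix $\Sigma=\gamma^{-1}$ has the Wishart law with $\mu=\nu-l+\dim(N_j)$. This holds for $j=0$.

The subspace $N_{j+1}$ is determined by $\vartheta_0,\dots,\vartheta_j$, and the Wishart law is orthogonally invariant. We may thus take a basis whose first $r$ vectors span $N_{j+1}$. If $r=0$, then $\vartheta_{j+1}=\bar\vartheta=\theta$. Otherwise, $\bar\vartheta-\vartheta_j$ has coordinates $(0,\delta)$ with $\delta\neq0$, and $\vartheta_{j+1}-\bar\vartheta\in N_{j+1}$ has coordinates

$$-\gamma_{11}^{-1}\gamma_{12}\delta=\Sigma_{12}\Sigma_{22}^{-1}\delta.$$

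Given $\Sigma_{22}$, this vector is centered Gaussian with covariance $(\delta'\Sigma_{22}^{-1}\delta)I$, and the third fact gives (4.1). Since $\gamma_{11}^{-1}=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$, the first fact completes the induction. ◁

The following consequence of Theorem 4.1 holds for every sub-model, because part (b) was proved for all positions.

**Claim 3:** *Let $D\subseteq\Re^n\times(\Omega\setminus\{\theta\})$ be a Borel set. Suppose that each section $D_z=\{\vartheta:(z,\vartheta)\in D\}$ meets each line through $\theta$ in a set of zero length. Then $D_{x_0}$ is null for every $x_0$. Moreover, for every $\hat\theta_0\notin D_{x_0}$ we have $(x(\tau),\theta_s)\notin D$ for almost every $\Gamma$.*

**Proof of Claim 3:** Polar coordinates centered at $\theta$ show that $D_z\cap(\theta+N)$ is null in $\theta+N$ for every subspace $N\neq\{0\}$. For $N=\{0\}$ the intersection is empty. In the sampling scheme, $z_{j+1}$ and $N_{j+1}$ are determined before $\vartheta_{j+1}$ is drawn. Hence, with probability one, $(z_j,\vartheta_j)\notin D$ for all $j\ge1$. Now apply Theorem 4.1(b). ◁

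**Proof of Theorem 4.2:** Under (P1), apply Claim 3 to the set of pairs $(z,\vartheta)$ for which $\vartheta$ is a trap at $z$. This proves the last assertion of the theorem and, by Tonelli's theorem, (P2).

Conversely, apply (P2) with $\mathcal A$ a line and $x_0=z$. If $\hat\theta_0$ is a trap at $z$, the run is not tuned for any $\Gamma$. Hence the traps on $\mathcal A$ have zero length. ◁

**Proof of Theorem 4.3:** There are at most $l$ switches, and by Claim 1 each occurs within time $T$ of the preceding one (or of $t=0$). Thus $\tau\le lT$.

Let $\Theta=\Omega$, and fix $z$ and $\xi\neq0$. The set $\{s:\theta+s\xi\in\Theta\}$ is an open interval. Let $(y_s,v_s)$ be the nominal pair of $\theta+s\xi$ from $z$. For each $t$, the function $s\mapsto g(y_s(t),v_s(t))\xi$ is analytic on this interval, and it vanishes at every $s\ne0$ for which $\theta+s\xi$ is self-confirming. If there are uncountably many such $s$, all these functions vanish identically and the line is blind.

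Let $D$ consist of the pairs $(z,\vartheta)$ for which $\vartheta\ne\theta$ is self-confirming at $z$ and the line through $\theta$ and $\vartheta$ is not blind at $z$. Blindness is a closed condition on $\Re^n\times(\Theta\setminus\{\theta\})$, so $D$ is Borel. Its sections meet each line through $\theta$ in a countable set, and Claim 3 gives the alternative. The last assertion follows because $x(\tau)\ne0$. ◁

The results on optimal control rest on the following observation.

**Claim 4:** *Suppose that (A3) holds. Let $\vartheta\neq\theta$ be self-confirming at $z$, with nominal pair $(y,v)$. Then $V(\eta,z)\le V(\vartheta,z)$ for every $\eta\in\Theta$ on the line through $\theta$ and $\vartheta$. Equality holds if and only if $(y,v)$ is also the nominal pair of $\eta$ from $z$.*

**Proof of Claim 4:** By (2.1) and (2.3), $\dot y=f(y,v)+g(y,v)\eta$ for every $\eta$ on the line. Since $y(t)\to0$,

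$$\int_0^\infty L(y,v)\,dt=V(\eta,z)+\int_0^\infty\big(L(y,v)+\nabla V(\eta,y)\dot y\big)\,dt. \tag{6.5}$$

By (2.2), the last integrand is non-negative. It is continuous, and it vanishes identically if and only if $v\equiv k(\eta,y)$. Taking $\eta=\vartheta$ shows that the left-hand side of (6.5) equals $V(\vartheta,z)$. ◁

**Proof of Theorem 4.4:** Fix $z$ and $\xi\ne0$, and consider the analytic function $s\mapsto V(\theta+s\xi,z)$ on its interval of definition. By Claim 4, a trap is a maximizer of this function, and its value there is strictly larger than the value at $s=0$. So if the line contains a trap, the function is not constant and every trap is one of its countably many critical points. This proves (P1). Theorem 4.2 shows that the run is tuned for almost every $(\hat\theta_0,\Gamma)$, and (4.2) follows from (3.5) and (2.2).

Now assume (A2), so that $\tau\le lT$. The point $\theta$ is feasible in (6.1), and strong convexity of the objective gives

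$$|\vartheta_{j+1}-\theta|_\Gamma^2+b(\vartheta_{j+1})\le|\vartheta_j-\theta|_\Gamma^2+b(\theta).$$

There are at most $l$ steps. Hence, for $(\hat\theta_0,\Gamma)\in C$, all estimates lie in a compact subset of $\Theta$ that does not depend on $T$. Consequently there is $M_1>0$ that bounds both $|\dot x|$ and $L(x,u)+\nabla V(\theta,x)\dot x$ as long as $|x-x_0|\le1$.

For $T\le T^*:=1/(lM_1)$, the state stays in this ball on $[0,lT]$. For a tuned run we obtain

$$\int_0^\infty L\,dt=V(\theta,x_0)+\int_0^\tau\big(L+\nabla V(\theta,x)\dot x\big)dt\le V(\theta,x_0)+lM_1T.$$

This is (4.3). ◁

**Proof of Corollary 4.5:** We use the classical link between the value function and a stable manifold [14]. Write the model $\vartheta$ as $\dot x=\phi(\vartheta,x)+\psi(\vartheta,x)u$ and define the analytic Hamiltonian

$$\mathcal H(\vartheta,x,\lambda)=c(x)+\lambda'\phi-\tfrac14\lambda'\psi R^{-1}\psi'\lambda.$$

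By (A3), $k=-\frac12R^{-1}\psi'\nabla V'$ and $\mathcal H(\vartheta,x,\nabla V')=0$. Differentiating the last identity in $x$ shows that $(y,\nabla V(\vartheta,y)')$ solves Hamilton's equations along every nominal solution $y$.

Fix $\vartheta^*\in\Theta$. The second-order terms of the same identity at $x=0$ show that $P=\frac12\nabla^2V(\vartheta^*,0)\ge0$ solves the Riccati equation of the linearized problem. Its closed-loop matrix $F$ satisfies $F'P+PF<0$, so $F$ is Hurwitz. In the coordinates $(y,\lambda-2Py)$, the linearized Hamiltonian system is block triangular with diagonal blocks $F$ and $-F'$. The origin is therefore hyperbolic, with stable subspace $\lambda=2Py$.

We now use the analytic stable manifold theorem with parameters (see [3]; it also follows from the analytic implicit function theorem applied to the Lyapunov-Perron equation). It gives an analytic mapping $\sigma$, defined near $(\vartheta^*,0)$, such that for $\vartheta$ near $\vartheta^*$ every solution that stays in a small fixed neighborhood of the origin for $t\ge0$ satisfies $\lambda=\sigma(\vartheta,y)$. By (A1) and the continuity of $V$ and $\nabla V$, the solutions $(y,\nabla V')$ stay in that neighborhood when $(\vartheta,y(0))$ is near $(\vartheta^*,0)$. Hence $\nabla V'=\sigma$ near $(\vartheta^*,0)$.

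Next, let $x^*$ be arbitrary, and let $Y(\vartheta,x)$ be the nominal solution from $x$ at time $t$. Choose $t$ so large that $\nabla V'=\sigma$ near $(\vartheta^*,Y(\vartheta^*,x^*))$. Applying the Hamiltonian flow for time $-t$ to $(y,\sigma(\vartheta,y))$ defines analytic mappings $\alpha(\vartheta,y)$, $\beta(\vartheta,y)$ with

$$\alpha(\vartheta,Y(\vartheta,x))=x,\qquad\beta(\vartheta,Y(\vartheta,x))=\nabla V(\vartheta,x)'$$

near $(\vartheta^*,x^*)$. Since $Y(\vartheta^*,\cdot)$ is $C^1$, the first identity shows that $\partial\alpha/\partial y$ is invertible. By the analytic implicit function theorem, $Y$ is analytic near $(\vartheta^*,x^*)$, and by the second identity so is $\nabla V$. Thus $\nabla V$, $k$ and $V(\vartheta,x)=\int_0^1\nabla V(\vartheta,sx)x\,ds$ are analytic everywhere. ◁

**Proof of Theorem 4.6:** The set $\Theta$ is open, and $P$ is analytic on it by the implicit function theorem applied to the Riccati equation. Hence (A1)-(A3) hold. Along a nominal pair of $\vartheta$, the function $\lambda=P(\vartheta)y$ satisfies

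$$\dot\lambda+A'(\vartheta)\lambda=-Qy,\qquad B'(\vartheta)\lambda=-Rv. \tag{6.6}$$

Below, $A,B,P,K$ without arguments refer to the true parameter, and $F=A+BK$.

**(a)** By Theorems 4.2 and 4.3, it suffices to verify (P1). Fix $z$ and a line $\theta+s\xi$. Since $(A,B)$ is controllable, only finitely many points of the line lie outside $\Theta$. If finitely many points are self-confirming at $z$, we are done.

Suppose that infinitely many values $s\ne0$ give self-confirming points. By Claim 4, applied in both directions, all these points have the same nominal pair $(y,v)$. Let $\mathcal X$ be the finite-dimensional space of functions $t\mapsto My(t)$, $M\in\Re^{n\times n}$. It is invariant under differentiation. Consider the linear mapping

$$\mathcal X\times\Re\ni(\lambda,\mu)\mapsto\big(\dot\lambda+A'(\theta+s\xi)\lambda+\mu Qy,\ \ B'(\theta+s\xi)\lambda+\mu Rv\big).$$

It takes values in a fixed finite-dimensional space and is affine in $s$. By (6.6), it has a non-trivial kernel for infinitely many $s$. Its minors are polynomials in $s$, so it has a non-trivial kernel for $s=0$ as well.

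A kernel element at $s=0$ with $\mu=0$ satisfies $\dot\lambda=-A'\lambda$, $B'\lambda=0$, and so vanishes by controllability. Hence (6.6) has a solution $\lambda\in\mathcal X$ for $\vartheta=\theta$. Using $\dot y=Ay+Bv$ and the Riccati equation, we get

$$\frac d{dt}(\lambda-Py)=-F'(\lambda-Py).$$

The function $\lambda-Py$ is bounded and $F$ is Hurwitz, so $\lambda=Py$ and $v=Ky$. Thus none of the self-confirming points on the line is a trap, and (P1) holds.

**(b)** Write $K_0=K(\hat\theta_0)$ and $F_0=A+BK_0$. We first show that, for almost every $\hat\theta_0$,

$$x_0\text{ is cyclic for }F_0,\qquad F_0\text{ and }-F\text{ have no common eigenvalue},\qquad K_0\ne K. \tag{6.7}$$

As a condition on the matrix $K_0$, each of these says that a polynomial does not vanish. The second holds for $K_0=K$.

For the first we use the argument of [7]. Put $\xi_1=x_0$ and choose linearly independent vectors $\xi_{i+1}=A\xi_i+Bu_i$ for as long as possible. The resulting span contains the range of $B$ and is $A$-invariant, so it equals $\Re^n$. Any $K_0$ with $K_0\xi_i=u_i$ for $i<n$ makes $x_0$ cyclic. Therefore (6.7) fails only on a null set of gains.

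By the Riccati equation, every stabilizable pair with gain $K_0$ has the form

$$\Big(P_0^{-1}\big(\tfrac12(K_0'RK_0-Q)+J\big),\ -P_0^{-1}K_0'R\Big)$$

with $P_0$ positive definite and $J$ skew-symmetric. This is a smooth function of the $n(n+m)$ variables $(P_0,K_0,J)$ with values in $\Re^{n(n+m)}$, so it maps null sets to null sets. Hence (6.7) holds for almost every $\hat\theta_0$.

Fix such a $\hat\theta_0$ that is not a trap at $x_0$. On the first interval, the values of $x$ span $\Re^n$. Since $K_0\ne K$, the model $\hat\theta_0$ would be a trap if it were self-confirming, so a switch occurs.

Let $Z_j\subseteq\Re^{n+m}$ be the span of the values of $(x,u)$ before the $j$-th switch. Then $N_j$ consists of the matrices $(\Delta A,\Delta B)$ that vanish on $Z_j$, and $Z_1$ is the graph of $K_0$. By (6.2), the spaces $Z_j$ increase strictly. There are therefore at most $m+1$ switches, and $\tau\le(m+1)T$.

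For almost every $\Gamma$, the run is tuned. Let $\theta_s=\vartheta_j=\theta+(\Delta A,\Delta B)$, where $j\ge1$. Then $\Delta A+\Delta BK_0=0$, and the motion after time $\tau$ is nominal for both $\theta$ and $\theta_s$. By (6.6), both $Px$ and $P(\theta_s)x$ solve

$$\dot\lambda=-F_0'\lambda-K_0'Ru-Qx.$$

Their difference solves $\dot\lambda=-F_0'\lambda$. It is also a linear function of $x$, where $\dot x=Fx$. By (6.7), it is annihilated by two coprime polynomials in $d/dt$, so it is zero. The second equation in (6.6) now gives

$$\Delta B'Pz_j=0. \tag{6.8}$$

If $N_j\ne\{0\}$, then (6.8) defines a proper subspace of $N_j$. Indeed, take a non-zero vector orthogonal to $Z_j$. It has the form $(-K_0'w,w)$ with $w\ne0$. Then $(-z_jw'K_0,\ z_jw')$ belongs to $N_j$, and for this element the left-hand side of (6.8) equals $(z_j'Pz_j)w\neq0$.

In the sampling scheme, the probability that (6.8) holds at some switch with $N_j\ne\{0\}$ is therefore zero. By Theorem 4.1(b), for almost every $\Gamma$ the last switch has $N_j=\{0\}$, that is, $\theta_s=\theta$.

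**(c)** Write $\vartheta_j=(\hat A_j,\hat B_j)$ and let $\hat B_0w=0$. Suppose that $\hat B_iw=0$ for all $i\le j$. Since the gains are $-\hat B_i'P(\vartheta_i)$, we have $w'u=0$ up to the next switch. Hence $N_{j+1}$ contains $(0,\xi w')$ for every $\xi\in\Re^n$. For $\Gamma=I$, the jump $\vartheta_{j+1}-\vartheta_j$ is orthogonal to $N_{j+1}$, so $\hat B_{j+1}w=0$.

By induction, the estimate can equal $\theta$ only if $\ker\hat B_0\subseteq\ker B$. This requires a fixed non-zero row of $B$ to lie in the span of the $n$ rows of $\hat B_0$. For $m>n$, that happens only on a null set. ◁

## 7. Concluding Remarks

For noise-free data, the norm in which the BaLSI projects determines how much the scheme learns. A generic constant weight has the same almost sure behavior as posterior sampling. Under the assumptions of Theorem 4.4, Corollary 4.5 or Theorem 4.6, it makes the certainty-equivalence control exactly optimal for the true plant after a finite time, from almost every initial estimate. The Euclidean norm can fail from almost every initial condition.

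Three issues are not settled here:

- (i) whether generic *diagonal* weights, that is, generic units for the parameters, suffice in Theorem 4.4;
- (ii) a characterization of the plants for which the Euclidean norm is exceptional;
- (iii) the effect of measurement errors and of the regularized update law used for computation in [10].

For the last issue, the explicit law (4.1) may help to estimate how well conditioned the collected data are.

**References**

[1] Aghion, P., P. Bolton, C. Harris and B. Jullien, "Optimal Learning by Experimentation", *Review of Economic Studies*, 58, 1991, 621-654.

[2] Borkar, V. and P. Varaiya, "Adaptive Control of Markov Chains, I: Finite Parameter Set", *IEEE Transactions on Automatic Control*, 24, 1979, 953-957.

[3] Cabré, X., E. Fontich and R. de la Llave, "The Parameterization Method for Invariant Manifolds II: Regularity with Respect to Parameters", *Indiana University Mathematics Journal*, 52, 2003, 329-360.

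[4] Campi, M. C. and P. R. Kumar, "Adaptive Linear Quadratic Gaussian Control: The Cost-Biased Approach Revisited", *SIAM Journal on Control and Optimization*, 36, 1998, 1890-1907.

[5] Faradonbeh, M. K. S., A. Tewari and G. Michailidis, "On Adaptive Linear-Quadratic Regulators", *Automatica*, 117, 2020, 108982 (see also arXiv:1806.10749).

[6] Fudenberg, D. and D. K. Levine, "Self-Confirming Equilibrium", *Econometrica*, 61, 1993, 523-545.

[7] Hautus, M. L. J., "A Simple Proof of Heymann's Lemma", *IEEE Transactions on Automatic Control*, 22, 1977, 885-886.

[8] Kamalapurkar, R., P. Walters and W. E. Dixon, "Model-Based Reinforcement Learning for Approximate Optimal Regulation", *Automatica*, 64, 2016, 94-104.

[9] Karafyllis, I. and M. Krstic, "Adaptive Certainty-Equivalence Control With Regulation-Triggered Finite-Time Least-Squares Identification", *IEEE Transactions on Automatic Control*, 63, 2018, 3261-3275.

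[10] Karafyllis, I., M. Kontorinaki and M. Krstic, "Adaptive Control By Regulation-Triggered Batch Least-Squares Estimation of Non-Observable Parameters", arXiv:1811.10833, 2018.

[11] Kumar, P. R. and A. Becker, "A New Family of Optimal Adaptive Controllers for Markov Chains", *IEEE Transactions on Automatic Control*, 27, 1982, 137-146.

[12] Lin, W., P. R. Kumar and T. I. Seidman, "Will the Self-Tuning Approach Work for General Cost Criteria?", *Systems and Control Letters*, 6, 1985, 77-85.

[13] Liu, Z., "Controller Identifiability: The Boundary Between Logarithmic and Square-Root Local Minimax Regret in Structured Adaptive LQR", arXiv:2609.37063, 2026.

[14] Lukes, D. L., "Optimal Regulation of Nonlinear Dynamical Systems", *SIAM Journal on Control*, 7, 1969, 75-100.

[15] Muirhead, R. J., *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[16] Polderman, J. W., "On the Necessity of Identifying the True Parameter in Adaptive LQ Control", *Systems and Control Letters*, 8, 1986, 87-91.

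[17] Thompson, W. R., "On the Likelihood that One Unknown Probability Exceeds Another in View of the Evidence of Two Samples", *Biometrika*, 25, 1933, 285-294.

[18] van Schuppen, J. H., "Tuning of Gaussian Stochastic Control Systems", *IEEE Transactions on Automatic Control*, 39, 1994, 2178-2190.

[19] van Waarde, H. J., "Beyond Persistent Excitation: Online Experiment Design for Data-Driven Modeling and Control", *IEEE Control Systems Letters*, 6, 2022, 319-324.

[20] Vignola, L., M. Zeilinger and B. D. Lee, "Polylogarithmic Regret via Certainty Equivalence in Degenerate LQR", arXiv:2611.21927, 2026.
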